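# Short vs Long Linear Combinations in the Abstraction of a Neural Network Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear abstraction keeps $k$ neurons of a layer and replaces the others by linear combinations of them. We study how much this can gain over clustering when a combination may use only $s$ neurons. Weights and inputs have Euclidean norm at most one, and the error of a neuron is its root mean square error on the given inputs. When the neurons are split into groups with $s$ representatives each, we determine the worst-case error over all 1-Lipschitz activations, up to a constant factor, for all $k$ and $s$. Without groups, the worst-case error is at least of order $1/\sqrt{\log k\cdot\log 2s}$, which is tight up to a factor $O(\sqrt{\log\log k})$. The same holds if $s$ bounds the $\ell_1$-norm of the coefficients. Thus, for error $\varepsilon$, combinations of length or norm polynomial in $1/\varepsilon$ need $\exp(\tilde\Theta(\varepsilon^{-2}))$ neurons in the worst case, as clustering does, even for ReLU. For ReLU layers whose pre-activations do not concentrate at zero, and $s$ above a power of $\log k$, we prove the corresponding trade-off with exponent $3/4$ in place of $1/2$.

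## 1 Introduction

**Abstraction by Linear Combinations.** An abstraction of a neural network is a smaller network in which every original neuron can still be located. Bisimulation [14] and DeepAbstract [1] achieve this by clustering: each neuron is represented by one similar neuron. Chau, Křetínský and Mohr [4] represent a neuron by a *linear combination* of the remaining neurons of its layer. A representative can then serve many groups at once. Their tool LiNNA achieves considerably larger reductions in experiments.

Their error bound [4, Thm. 1] takes the error of the individual neurons as given, and it grows with the depth at a rate that depends on the coefficients. This leaves open how small the individual errors can be made with a given number of neurons, and what kind of combinations this requires. The second question matters because a combination of very many neurons explains little, and large coefficients amplify the errors of earlier layers.

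**Our Contribution.** We answer both questions in the worst case, for one layer with normalized weights and inputs. We measure the error in the mean square, as the orthogonal projection of LiNNA does. The bounds depend neither on the width, nor on the input dimension, nor on the number of inputs.

The error turns out to be governed, up to a power of $\log\log k$, by the *product* of $\log k$ and $\log 2s$. Here $k$ is the number of remaining neurons, and $s$ bounds the length or the $\ell_1$-norm of a combination. For error $\varepsilon$, clustering needs $\exp(\Theta(\varepsilon^{-2}))$ neurons, and linear abstraction needs at most $\exp(O(\varepsilon^{-1}))$. However, lowering the exponent from $2$ to any $2-\delta$ requires combinations whose length and norm are both exponential in a power of $1/\varepsilon$. This holds for every way of choosing or refining the basis.

**Summary.** For normalized layers and mean square error, we show the following.

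- We construct abstractions in which each group has at most $s$ representatives and all coefficients lie in $[-1,1]$ (Theorem 1).
- Their error is optimal among such abstractions, up to a constant, in the worst case over 1-Lipschitz activations. It is also optimal for ReLU under a density condition at zero, if $s$ exceeds a power of $\log k$ (Theorem 2).
- Sharing representatives between groups improves these worst-case errors by at most a power of $\log\log k$, as long as the length or the norm of each combination is at most $s$ (Theorem 3).

For ReLU without the density condition, our bounds do not match when $s$ is large; see Section 5.

**Related Work.** Spectral pruning [17] and interpolative decompositions [5] also reconstruct neurons linearly. Their guarantees depend on the activation matrix at hand.

The two ends of our trade-off are close to known results, and we do not claim them as new. The upper bound for clustering is a standard covering estimate [11]. For unrestricted combinations, the exponent $1/\varepsilon$ is familiar from the kernel constructions of Shalev-Shwartz et al. [15] and Goel et al. [6]. There are also many lower bounds for approximating neurons from a *single* linear space [2, 8, 19, 20], including the spectrum of ReLU neurons on the sphere [19]. Bounds on the dimension of that space cannot exceed $\exp(O(1/\varepsilon))$ in our setting, so they do not show the cost of short combinations.

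Approximation from several small spaces is measured by Temlyakov's nonlinear widths [18], and local Taylor expansions have been used to bound these for parametric equations [3]. General lower bounds come from entropy [13]. For our class, an entropy count gives nothing once $s$ is much larger than $\varepsilon^{-2}$. To our knowledge, the trade-off between the two ends has not been determined before. Its product form resembles the trade-offs in Merlin–Arthur communication [9].

The proofs combine four known ideas: Talagrand's proof of the dual Sudakov inequality [11, Sect. 3.3], selection by maximal volume [7], Sherstov's pattern matrices [16], and the accumulation of von Neumann entropy as in Nayak's bound [12].

## 2 Preliminaries

A *layer* consists of an activation function $\phi$, weight vectors $w_1,\dots,w_n\in\mathbb R^d$, and a finite multiset $X\subset\mathbb R^d$. The set $X$ holds the values that the layer receives on the I/O set of [4], so the layer may lie at any depth. Biases are modelled by a constant input coordinate.

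We write $|\cdot|$ for the Euclidean norm. The layer is *normalized* if $|w_i|\le1$ for all $i$, $|x|\le 1$ for all $x\in X$, $\phi$ is 1-Lipschitz, and $|\phi(0)|\le1$. The *semantics* of neuron $i$ is the function $z_i(x)=\phi(w_i\cdot x)$ on $X$. With $x$ uniform in $X$, we set $\langle f,g\rangle=\mathbb E_x f(x)g(x)$ and $\|f\|=\langle f,f\rangle^{1/2}$.

A ReLU layer has *kink density* at most $\kappa$ if
$$\Pr_x\big[\,|w_i\cdot x|\le r\,\big]\le\kappa r\qquad\text{for all } i \text{ and all } r>0 .$$

### 2.1 Grouped and Bounded Abstractions

A *linear abstraction* consists of a basis $B\subseteq\{1,\dots,n\}$ and coefficients $\alpha_{i,j}$ for $i\notin B$, $j\in B$. Its *size* is $|B|$ and its *error* is
$$\max_{i\notin B}\Big\|z_i-\sum_{j\in B}\alpha_{i,j}z_j\Big\| .$$
We distinguish two restrictions.

- The abstraction is *$s$-grouped* if the neurons are partitioned into groups, each containing between $1$ and $s$ basis neurons, and every replaced neuron uses only basis neurons of its own group, with coefficients in $[-1,1]$.
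- It is *$s$-bounded* if every replaced neuron $i$ has at most $s$ nonzero coefficients or satisfies $\sum_j|\alpha_{i,j}|\le s$.

Clustering is $1$-grouped, and every $s$-grouped abstraction is $s$-bounded. Every abstraction of size $k$ is $k$-bounded. The sum $\sum_j|\alpha_{i,j}|$ is the factor by which the replacement of neuron $i$ can amplify errors in the basis neurons.

Throughout, $k\ge2$ and $1\le s\le k$ are integers, and
$$K=\ln(2k),\qquad S=\ln(2s),\qquad \tau=1+\frac{S}{\ln(eK/S)} .$$
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry an index.

**Choice of the Error.** Consider ReLU neurons whose weights are the unit vectors $e_1,\dots,e_n$. On the input $e_i$, only neuron $i$ is nonzero, so replacing it causes error $1$ there. Hence no nontrivial width-independent bound holds for the maximum error over $X$. Taking $X=\{e_i\}$ shows the same for any abstraction that is fixed from the weights alone. Our lower bounds do apply to the maximum error used in [4, Thm. 1], since it dominates $\|\cdot\|$.

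## 3 Abstraction with Short Combinations

### 3.1 Finding the Groups

Suppose that the pre-activations in a group differ from those of a central neuron by about $r$. Clustering then has error about $r$. A Taylor expansion of order $t$, applied to a smoothed activation, reduces the error to about $r/t$. It needs control of the differences up to their $2t$-th moment. With about $e^D$ groups, this is possible for $r\approx\sqrt{t/D}$, which gives error about $1/\sqrt{Dt}$.

### 3.2 Finding the Basis and the Coefficients

The Taylor polynomials are not neurons, so we use them only in the analysis. In each group, we choose basis neurons by maximizing a volume, and we obtain the coefficients by orthogonal projection. The polynomials show that at most $(eD/t)^{Ct}$ neurons are chosen per group. Taking $D$ proportional to $K$ and $t$ proportional to $\tau$ gives the following guarantee.

**Theorem 1 (Error Guarantee).** *Every normalized layer has an $s$-grouped abstraction of size at most $k$ with error at most*
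$$C\,(K\tau)^{-1/2}.$$
*If it is a ReLU layer with kink density at most $\kappa$, where $\kappa\ge1$, and if $s\ge K^{C}$, then it has one with error at most*
$$C\sqrt\kappa\,(K\tau)^{-3/4}.$$

The proof is in Appendix A. ReLU admits the better exponent because smoothing changes it appreciably only near zero.

## 4 Limits of Linear Abstraction

**Example.** Let a neuron be described by $t$ blocks $v_1,\dots,v_t\in\{\pm1\}^m$. An input selects one position $i_b$ and one sign $\sigma_b$ in each block. After normalization, the pre-activation is $h\sum_b\sigma_bv_{b,i_b}$ with $h\approx1/(t\sqrt m)$. An activation that oscillates on the scale $h$ returns the product of the selected signs, with amplitude about $h$. The semantics is then a multiple of the tensor $v_1\otimes\dots\otimes v_t$. The number of such neurons is exponential in $mt$, and the length of a useful combination turns out to be exponential in $t$. Since $h\approx1/\sqrt{mt\cdot t}$, this explains the product of two logarithms.

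Our first lower bound shows that Theorem 1 is tight, including the iterated logarithm in $\tau$.

**Theorem 2 (Grouped Abstractions).** *For all $k$ and $s$, there is a normalized layer for which every $s$-grouped abstraction of size at most $k$ has error at least*
$$c\,(K\tau)^{-1/2}.$$
*For every $\kappa$ with $8\le\kappa\le8\sqrt K$, there is a normalized ReLU layer with kink density at most $\kappa$ for which this error is at least*
$$c\sqrt\kappa\,(K\tau)^{-3/4}.$$

The second lower bound allows representatives to be shared freely, as in LiNNA.

**Theorem 3 (Bounded Abstractions).** *For all $k$ and $s$, there is a normalized layer with $k+1$ neurons for which every $s$-bounded abstraction of size at most $k$ has error at least*
$$c\,(KS)^{-1/2}.$$
*For every $\kappa$ with $8\le\kappa\le8\sqrt K$, there is a normalized ReLU layer with $k+1$ neurons and kink density at most $\kappa$ for which this error is at least*
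$$c\sqrt\kappa\,(KS)^{-3/4}.$$

Both theorems are proved in Appendix B. In their first parts, the activation is a sinusoid that depends on $k$ and $s$. All the layers have input dimension $O(\log k)$, and their numbers of neurons and inputs are polynomial in $k$.

**Comparison of the Bounds.** We have $S/\tau\le\min\{S,\ln(eK/S)\}$. Hence Theorems 1 and 3 differ by a factor $O((\log\log k)^{1/2})$ in their first parts, and $O((\log\log k)^{3/4})$ in their second parts. The factor is constant when $s$ is at least a fixed power of $k$. In the first parts, it is also constant for constant $s$.

## 5 Clustering vs Linear Abstraction

Solving the bounds for $k$ gives the worst-case value of $\ln k$ needed for error $\varepsilon$ in a normalized layer. In the table, $a$ is a sufficiently large constant, and $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

| Class of layers | Clustering | $\varepsilon^{-a}$-bounded | Unrestricted |
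|---|---|---|---|
| All 1-Lipschitz activations | $\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1})$ |
| ReLU | $\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-4/5})$, $O(\varepsilon^{-1})$ |
| ReLU, fixed kink density $\kappa\ge8$ | $\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-2/3})$ |

The lower bounds in the second row use Theorem 3 with $\kappa=8\sqrt K$, which gives error at least $cK^{-1/2}S^{-3/4}$. The lower bound for clustering in the third row is shown at the end of Appendix B.

The difference between the last two columns occurs within a single layer. Theorem 3, with $K$ a small multiple of $\varepsilon^{-2}S^{-3/2}$, and Theorem 1 with $s=k$ give the following.

**Corollary 1 (Separation).** *Fix $a>0$. For all sufficiently small $\varepsilon$, there is a normalized ReLU layer with $\exp(\Omega(\varepsilon^{-2}/\log^{3/2}(1/\varepsilon)))$ neurons such that:*

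- *no $\varepsilon^{-a}$-bounded abstraction with error at most $\varepsilon$ removes even one neuron;*
- *some linear abstraction with error at most $\varepsilon$ keeps only $\exp(O(1/\varepsilon))$ neurons.*

## 6 Conclusions

For a normalized layer, linear combinations can be far more powerful than clustering. In the worst case, however, the advantage requires combinations that are both long and of large norm. ReLU layers with bounded kink density behave better, since combinations of polynomial length already lower the exponent from $2$ to $4/3$. These statements concern the neurons of one layer, and trained networks may be much more redundant than the worst case.

Two gaps remain. We do not know whether sharing representatives removes the $\log\log k$ factor between Theorems 1 and 3. For ReLU without a density condition, the exponent for unrestricted combinations is only known to lie between $4/5$ and $1$.

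## Appendix A: Proof of Theorem 1

We prove three lemmas and then choose the parameters. Fix an integer $t\ge1$ and a real $D\ge t$, and put $\lambda=\sqrt{Dt}/8$. We treat two cases together, using a weight function $\omega$.

- **Case L:** $\phi$ is any activation of a normalized layer, and $\omega\equiv1$.
- **Case R:** $\phi$ is ReLU, $t\ge2$, and $\omega(u)=1/(1+\lambda|u|)$.

In both cases,
$$\omega(u)\le(1+\lambda|u-v|)\,\omega(v)\qquad\text{for all }u,v\in\mathbb R.\tag{1}$$
Let $p=\max_i\mathbb E_x\,\omega(w_i\cdot x)^2$. In Case L, $p=1$. In Case R with kink density at most $\kappa$,
$$p=\max_i\int_0^\infty\Pr_x[|w_i\cdot x|\le r]\,\frac{2\lambda\,dr}{(1+\lambda r)^3}\le\kappa\int_0^\infty\frac{2\lambda r\,dr}{(1+\lambda r)^3}=\frac\kappa\lambda.\tag{2}$$

**Lemma 1 (Smoothing).** *There is a smooth $\psi:\mathbb R\to\mathbb R$ such that, pointwise,*
$$|\phi-\psi|\le C_0\,\omega/\lambda,\qquad|\psi^{(j)}|\le C_0\lambda^{j-1}\ \ (j\ge1),\qquad|\psi^{(t)}|\le C_0\lambda^{t-1}\omega .$$

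*Proof.* Fix an even real Schwartz function $\varrho$ with integral $1$ whose Fourier transform is supported in $[-\frac12,\frac12]$. The transform of $(1+u^2)\varrho^{(j)}(u)$ is $(1-\partial_\xi^2)((i\xi)^j\hat\varrho(\xi))$. It is supported in the same interval and bounded by $C(1+j)^22^{-j}$. Hence $|\varrho^{(j)}(u)|\le C/(1+u^2)$, uniformly in $j\ge0$.

Set $\psi(u)=\int\phi(u-v/\lambda)\varrho(v)\,dv$. Then $|\phi-\psi|\le\lambda^{-1}\int|v\varrho(v)|\,dv$, and for $j\ge1$,
$$\psi^{(j)}(u)=\lambda^{j-1}\int\phi'(u-v/\lambda)\,\varrho^{(j-1)}(v)\,dv .$$
This proves Case L, and the middle bound in both cases.

In Case R, the formula gives $\psi^{(t)}(u)=\lambda^{t-1}\varrho^{(t-2)}(\lambda u)$, which proves the last bound. Since $\varrho$ is even,
$$\psi(u)-\phi(u)=\int\big[\phi(u-v/\lambda)-\phi(u)+\mathbf 1_{u>0}\,v/\lambda\big]\varrho(v)\,dv .$$
The bracket vanishes for $|v|\le\lambda|u|$ and is at most $2|v|/\lambda$ in absolute value. The rapid decay of $\varrho$ gives the first bound. ∎

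**Lemma 2 (Grouping).** *The neurons can be partitioned into at most $4e^D$ groups, each containing a centre $l$, such that every member $i$ satisfies $\|z_i-a_i\|\le C_1\sqrt p/\lambda$, where*
$$a_i(x)=\sum_{r=0}^{t-1}\frac{\psi^{(r)}(w_l\cdot x)}{r!}\big((w_i-w_l)\cdot x\big)^r .$$

*Proof.* For $b\ge0$ and $y\in\mathbb R^d$, define
$$\theta(b)=(1+b)\frac{(2b)^t}{t!},\qquad J_i(y)=\mathbb E_x\Big[\omega(y\cdot x)^2\,\theta\big(\lambda|(y-w_i)\cdot x|\big)^2\Big].$$
Let $y$ have the Gaussian law $\gamma_i=\mathcal N(w_i,I/D)$. For fixed $x$, the variable $\xi=\lambda(y-w_i)\cdot x$ is a centred Gaussian with variance at most $t/64$. Thus $\mathbb E\xi^{2t}\le(t^2/64)^t$ and $\mathbb E\xi^{2t+4}\le t^4\,\mathbb E\xi^{2t}$. With $t!\ge(t/e)^t$, we get
$$\mathbb E\big[(1+|\xi|)^2\theta(|\xi|)^2\big]\le\frac{8\cdot4^t}{t!^2}\,\mathbb E\big[\xi^{2t}+\xi^{2t+4}\big]\le8(1+t^4)\Big(\frac{e^2}{16}\Big)^t\le C'$$
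for an absolute constant $C'$. By (1), $\omega(y\cdot x)\le(1+|\xi|)\,\omega(w_i\cdot x)$. Hence $\mathbb E_yJ_i(y)\le C'p$, and the set $A_i=\{y:J_i(y)\le2C'p\}$ has $\gamma_i(A_i)\ge\frac12$.

Let $\gamma=\mathcal N(0,I/D)$. By Cauchy–Schwarz,
$$\tfrac14\le\gamma_i(A_i)^2\le\gamma(A_i)\int\Big(\frac{d\gamma_i}{d\gamma}\Big)^2d\gamma=\gamma(A_i)\,e^{D|w_i|^2}\le\gamma(A_i)\,e^D .$$
Choose as centres a maximal family of neurons whose sets $A_l$ are pairwise disjoint. There are at most $4e^D$ of them. Assign every neuron $i$ to a centre $l$ with $A_i\cap A_l\neq\emptyset$.

Fix $y\in A_i\cap A_l$. For $x\in X$, put $b=\lambda\max\{|(y-w_i)\cdot x|,|(y-w_l)\cdot x|\}$. Every point between $w_l\cdot x$ and $w_i\cdot x$ lies within $b/\lambda$ of $y\cdot x$. Taylor's theorem, Lemma 1 and (1) give
$$|\psi(w_i\cdot x)-a_i(x)|\le C_0\lambda^{t-1}(1+b)\,\omega(y\cdot x)\frac{(2b/\lambda)^t}{t!}=\frac{C_0}\lambda\,\omega(y\cdot x)\,\theta(b).$$
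The mean square of the right side is at most $(C_0/\lambda)^2(J_i(y)+J_l(y))\le4C'p\,(C_0/\lambda)^2$. By Lemma 1, replacing $\psi(w_i\cdot x)$ by $z_i(x)$ adds at most $C_0\sqrt p/\lambda$ to the norm. ∎

**Lemma 3 (Basis of One Group).** *Let $\varepsilon=C_1\sqrt p/\lambda+\lambda^{-3/2}$. Every group of Lemma 2 contains a nonempty set $T$ of at most $(eD/t)^{C_2t}$ neurons such that every member is within $\varepsilon$ of a combination of $T$ with coefficients in $[-1,1]$.*

*Proof.* Let $\operatorname{vol}(T)$ be the square root of the Gram determinant of $(z_j)_{j\in T}$, with $\operatorname{vol}(\emptyset)=1$. Choose a subset $T$ of the group that maximizes $\operatorname{vol}(T)/\varepsilon^{|T|}$. For a member $i\notin T$, let $\sum_{j\in T}\alpha_{i,j}z_j$ be the orthogonal projection of $z_i$ onto the span of $T$. Maximality has three consequences.

- Adding $i$ multiplies the volume by the projection error, so this error is at most $\varepsilon$.
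- Exchanging $j$ for $i$ multiplies the volume by at least $|\alpha_{i,j}|$, so $|\alpha_{i,j}|\le1$.
- Removing $j$ divides the volume by the distance of $z_j$ from the span of the others, so this distance is at least $\varepsilon$.

If $T$ is empty, we add the centre with zero coefficients and are done. Otherwise, Gram–Schmidt gives orthonormal functions $(f_j)_{j\in T}$ with $\langle f_j,z_j\rangle\ge\varepsilon$. By Lemma 2, $\langle f_j,a_j\rangle\ge\lambda^{-3/2}$.

Put $g_r(x)=\psi^{(r)}(w_l\cdot x)/r!$. Since $\lambda\ge\frac18$ and $|\phi|\le2$ on $[-1,1]$, Lemma 1 gives $|g_r|\le C\lambda^r/r!$ for all $r\ge0$. We have
$$\langle f_j,a_j\rangle=\sum_{r<t}(w_j-w_l)^{\otimes r}\cdot M_{j,r},\qquad M_{j,r}=\mathbb E_x\big[f_j(x)g_r(x)\,x^{\otimes r}\big].$$
Bessel's inequality, applied to each tensor coordinate, yields
$$\sum_{j\in T}|M_{j,r}|^2\le\mathbb E_x\big[g_r(x)^2|x|^{2r}\big]\le(C\lambda^r/r!)^2 .$$
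Now use the triangle inequality in $\mathbb R^T$, together with $|w_j-w_l|\le2$ and $2\lambda\le t\sqrt{D/t}$:
$$\lambda^{-3/2}\sqrt{|T|}\le\Big(\sum_{j\in T}\langle f_j,a_j\rangle^2\Big)^{1/2}\le C\sum_{r<t}\frac{(2\lambda)^r}{r!}\le Ce^t(D/t)^{t/2}.$$
Thus $|T|\le CD^3(e^2D/t)^t$. The claim follows because $(eD/t)^t\ge eD$ for $1\le t\le D$. ∎

*Proof (of Theorem 1).* Since $\|z_i\|\le2$, both claims are trivial for $k$ below any absolute constant. So let $k$ be large, and put $D=K/(2C_2+2)$, $L=\ln(eK/S)\ge1$ and $t=\lfloor c_1S/L\rfloor$. Here $c_1\le\frac12$ is an absolute constant with $c_1(2+\ln(1/c_1))\le1/(2C_2+2)$. In particular, $t\le D$.

Suppose that $t\ge2$. The function $u\mapsto u\ln(eK/u)$ increases on $(0,K]$, so
$$t\ln(eD/t)\le\frac{c_1S}{L}\big(L+\ln L+\ln(1/c_1)\big)\le\frac S{2C_2}.$$
By Lemma 3, each group has at most $\lfloor e^{S/2}\rfloor\le s$ basis neurons. Since $(eD/t)^t\le e^D$, the total size is at most $4e^{(C_2+1)D}=4\sqrt{2k}\le k$. Moreover, $t\ge c\tau$, and so $\lambda\ge c\sqrt{K\tau}$. The error is at most $C/\lambda$ in Case L. By (2), it is at most $C\sqrt\kappa\,\lambda^{-3/2}$ in Case R. These are the claimed bounds.

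If $s\ge K^{2/c_1}$, then $S\ge(2/c_1)\ln K$ and $L\le\ln K$, so $t\ge2$. This proves the second claim.

It remains to prove the first claim when $t<2$. Then $\tau\le C$. We apply Lemma 2 in Case L with $t=1$, where all $a_i$ in a group coincide. Replacing every neuron by its centre is a clustering of size at most $4e^D\le k$ with error at most $16C_1/\sqrt D$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 The Layers

Let $t$ be even with $4\le t\le45S$; we fix it later. Put
$$m=\lceil3000K/t\rceil,\qquad h=\frac1{2t\sqrt m}.$$
Then
$$m\ge64K/S\ge64,\qquad3000K\le mt\le6000K,\qquad h\ge c/\sqrt{Kt}.\tag{3}$$
Given $8\le\kappa\le8\sqrt K$, let $q=\lceil\max\{\sqrt t,1/(\kappa h)\}\rceil$. For the first parts of the theorems, take $\kappa=8$. Since $q$ is at most twice the maximum, $2q\le t\sqrt m$. Let $Y$ be the set of the $2q$ odd integers $y$ with $|y|<2q$.

Neurons are indexed by $v=(v_1,\dots,v_t)\in(\{\pm1\}^m)^t$. The set $X$ has one input for every choice of $(i_1,\dots,i_t)\in\{1,\dots,m\}^t$, $\sigma\in\{\pm1\}^t$ and $y\in Y$. In $\mathbb R^{mt+1}$, we set
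$$w_v=\frac1{\sqrt2}\Big(\frac{v}{\sqrt{mt}},\,1\Big),\qquad x=\frac1{\sqrt2}\Big(\frac{\sigma_1e_{i_1}}{\sqrt t},\dots,\frac{\sigma_te_{i_t}}{\sqrt t},\,\frac y{t\sqrt m}\Big).$$
Both vectors have norm at most one, and $w_v\cdot x=h\,(y+\sum_b\sigma_bv_{b,i_b})$.

For $\zeta\in\{\pm1\}^t$, consider the Fourier expansion
$$F_y(\zeta)=\phi\Big(h\big(y+\textstyle\sum_b\zeta_b\big)\Big)=\sum_{I\subseteq\{1,\dots,t\}}\hat F_y(I)\prod_{b\in I}\zeta_b .$$
Define
$$\beta_I=\mathbb E_y\hat F_y(I)^2,\qquad W=\sum_{|I|\ge t/2}\beta_I,\qquad u_{v,I}=\bigotimes_{b\in I}\frac{v_b}{\sqrt m}.$$
The $u_{v,I}$ are unit vectors. Substitute $\zeta_b=\sigma_bv_{b,i_b}$ and average first over $\sigma$. Since the products $\prod_{b\in I}\sigma_b$ are orthonormal, we obtain, for all coefficients $\alpha$,
$$\Big\|z_v-\sum_{v'}\alpha_{v'}z_{v'}\Big\|^2=\sum_I\beta_I\,\Big|u_{v,I}-\sum_{v'}\alpha_{v'}u_{v',I}\Big|^2.\tag{4}$$

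**Lemma 4 (Weight of High Degrees).**

1. *For $\phi(u)=\frac{2h}\pi\sin\frac{\pi u}{2h}$, the layer is normalized and $W\ge ch^2$.*
2. *For ReLU, the kink density is at most $\kappa$ and $W\ge c\kappa h^3$.*

*Proof.* All pre-activations are odd multiples of $h$. The sinusoid is 1-Lipschitz and alternates between $\pm2h/\pi$ on these points. Thus $F_y=\pm\frac{2h}\pi\prod_b\zeta_b$, which proves the first part.

For the second part, note that a pre-activation takes each value with probability at most $1/(2q)$, because $y$ is uniform. The interval $[-r,r]$ contains at most $2r/h$ odd multiples of $h$. Hence the kink density is at most $1/(qh)\le\kappa$.

Put $R=y+\sum_{b>3}\zeta_b$, an even integer. The function
$$G_y(\zeta_4,\dots,\zeta_t)=\mathbb E_{\zeta_1,\zeta_2,\zeta_3}[\zeta_1\zeta_2\zeta_3F_y]=\frac h8\big[(R+3)_+-3(R+1)_++3(R-1)_+-(R-3)_+\big]$$
has the Fourier coefficients $\hat F_y(J\cup\{1,2,3\})$ for $J\subseteq\{4,\dots,t\}$. It equals $\mp h/8$ for $R=\pm2$ and vanishes otherwise.

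For fixed $y$, the product $\prod_{b>3}\zeta_b$ is constant on the set $\{|R|=2\}$. So multiplying $G_y$ by this product changes at most its sign. Therefore the coefficients of $G_y$ at $J$ and at the complement of $J$ have the same absolute value. At least half of its Fourier weight thus lies on sets with $|J|\ge(t-3)/2$, and
$$W\ge\frac{h^2}{128}\Pr[|R|=2].$$
By Chebyshev's inequality, $|\sum_{b>3}\zeta_b|<2\sqrt t\le2q$ with probability at least $\frac34$. In that event, at least one $y\in Y$ gives $|R|=2$. Hence
$$W\ge ch^2/q\ge ch^3\min\{2\sqrt{mt},\kappa\}=c\kappa h^3,$$
where the last step uses (3). ∎

By Lemma 4 and (3), it suffices to show that the squared error is at least $cW$. We do so with $t=O(\tau)$ for Theorem 2 and with $t=O(S)$ for Theorem 3.

### B.2 Grouped Abstractions

For a positive semidefinite matrix $\rho$ of trace one, let $H(\rho)=-\operatorname{tr}(\rho\ln\rho)$. For a random unit vector $A$, write $H[A]=H(\mathbb EAA^{\mathsf T})$. For a finite random variable $Z$, let $H[A\mid Z]$ be the average of this quantity over the conditional laws of $A$ given $Z$.

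We use two standard facts. First, $H(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in any orthonormal basis. Second, strong subadditivity [10] states that
$$H(\rho_{123})+H(\rho_2)\le H(\rho_{12})+H(\rho_{23})$$
for every such matrix $\rho_{123}$ on a threefold tensor product and its partial traces.

Let $A$ and $A'$ be random unit vectors, where $A$ is a function of $Z$. Apply strong subadditivity to the second moment matrix of $e_Z\otimes A\otimes A'$. Then $H(\rho_{12})$ is the Shannon entropy of $Z$, and $H(\rho_{123})$ exceeds it by $H[A'\mid Z]$. This gives
$$H[A\otimes A']\ge H[A]+H[A'\mid Z].\tag{5}$$

The *deficiency* of a random vector in $\{\pm1\}^N$ is $N\ln2$ minus its Shannon entropy.

**Lemma 5 (One Block).** *If $m\ge64$ and $v\in\{\pm1\}^m$ has deficiency $\Delta$, then*
$$H[v/\sqrt m]\ge\Big(\frac38-\frac{2\Delta}m\Big)\ln m .$$

*Proof.* Let $\rho=\mathbb Evv^{\mathsf T}/m$. Let $P$ project onto the eigenvectors of $\rho$ with eigenvalue at least $m^{-1/2}$. Its rank $r$ is at most $\sqrt m$. For a uniform $v'\in\{\pm1\}^m$ and a standard Gaussian vector $g$,
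$$\mathbb Ee^{|Pv'|^2/4}=\mathbb E_g\mathbb E_{v'}e^{Pg\cdot v'/\sqrt2}\le\mathbb E_ge^{|Pg|^2/4}=2^{r/2}.$$
The deficiency is the relative entropy to the uniform law, so Jensen's inequality gives $\mathbb Ef(v)\le\Delta+\ln\mathbb Ee^{f(v')}$ for every $f$. Hence
$$\operatorname{tr}(P\rho)=\frac{\mathbb E|Pv|^2}m\le\frac{4\Delta+2r}m\le\frac{4\Delta}m+\frac14 .$$
All other eigenvalues are below $m^{-1/2}$. Therefore $H(\rho)\ge(1-\operatorname{tr}(P\rho))\cdot\frac12\ln m$. ∎

**Lemma 6 (Large Groups).** *Suppose that $t\ln m\ge16S$. Let $v$ be uniform in a set of at least $2^{mt}/k$ neurons, and let $|I|\ge t/2$. Then every subspace $U$ of dimension at most $s$ satisfies $\mathbb E\operatorname{dist}(u_{v,I},U)^2\ge\frac18$.*

*Proof.* The deficiency of $v$ is at most $K$, and hence so is that of $(v_b)_{b\in I}$. For $b\in I$, let $\Delta_b$ be the average deficiency of $v_b$ given the earlier blocks in $I$. The chain rule gives $\sum_{b\in I}\Delta_b\le K$.

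Apply (5) once for each block, with $Z$ the earlier blocks in $I$, and apply Lemma 5 to each conditional law. By (3), $2K/m\le|I|/8$, so
$$H[u_{v,I}]\ge\Big(\frac38|I|-\frac{2K}m\Big)\ln m\ge\frac{|I|}4\ln m .$$

Let $\delta=\mathbb E\operatorname{dist}(u_{v,I},U)^2$, and extend an orthonormal basis of $U$ to the whole space. The diagonal of $\mathbb Eu_{v,I}u_{v,I}^{\mathsf T}$ then has mass $1-\delta$ on at most $s$ entries, and mass $\delta$ on at most $m^{|I|}$ entries. Hence
$$H[u_{v,I}]\le\ln2+\ln s+\delta|I|\ln m\le\Big(\frac18+\delta\Big)|I|\ln m .$$
The two estimates give $\delta\ge\frac18$. ∎

*Proof (of Theorem 2).* Take $t=2\lceil8\tau\rceil$. Then $t\le18\tau\le18(1+S)\le45S$. By (3), $t\ln m\ge16\tau\ln(eK/S)\ge16S$.

Use all $2^{mt}$ neurons. An $s$-grouped abstraction of size at most $k$ has at most $k$ groups, so some group has at least $2^{mt}/k$ members. For each $I$ with $|I|\ge t/2$, apply Lemma 6 to this group, with $U$ spanned by the vectors $u_{v',I}$ of its basis neurons $v'$. By (4), the squared error averaged over the group is at least $W/8$, where basis neurons count with error zero. Lemma 4 and (3) give both claims. ∎

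### B.3 Bounded Abstractions

**Lemma 7 (Almost Orthogonal Neurons).** *There are $k+1$ neurons such that $|u_{v,I}\cdot u_{v',I}|\le2^{-t/2}$ for any two of them and all $I$ with $|I|\ge t/2$.*

*Proof.* Choose the neurons independently and uniformly. For a pair $v,v'$, put $r_b=v_b\cdot v'_b/m$. The even moments of $\sqrt m\,r_b$ are at most those of a standard Gaussian, so $\mathbb Ee^{mr_b^2/4}\le\sqrt2$. By independence of the blocks and (3),
$$\Pr\Big[\sum_br_b^2>t/8\Big]\le2^{t/2}e^{-mt/32}\le e^{-mt/64}\le(2k)^{-2}.$$
Thus some choice satisfies $\sum_br_b^2\le t/8$ for all pairs. For $|I|\ge t/2$, the inequality of arithmetic and geometric means gives
$$(u_{v,I}\cdot u_{v',I})^2=\prod_{b\in I}r_b^2\le\Big(\frac t{8|I|}\Big)^{|I|}\le4^{-|I|}\le2^{-t}.\qquad∎$$

*Proof (of Theorem 3).* Take $t=2\lceil\log_2(4s)\rceil$, so that $4\le t\le9S$ and $2^{-t/2}\le1/(4s)$. Use the neurons of Lemma 7. An abstraction of size at most $k$ replaces some neuron $v$, say with coefficient vector $\alpha$. Fix $I$ with $|I|\ge t/2$, and write $u=u_{v,I}$ and $g=\sum_{v'}\alpha_{v'}u_{v',I}$.

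If $\sum_{v'}|\alpha_{v'}|\le s$, then $u\cdot g\le\frac14$, and so $|u-g|^2\ge\frac12$.

If $\alpha$ has at most $s$ nonzero entries, then $u\cdot g\le\frac14|\alpha|$. The Gram matrix of the vectors used has off-diagonal absolute row sums at most $\frac14$, so $|g|^2\ge\frac34|\alpha|^2$. Hence
$$|u-g|^2\ge1-\tfrac12|\alpha|+\tfrac34|\alpha|^2\ge\tfrac12 .$$

By (4), the squared error is at least $W/2$. Lemma 4 and (3) give both claims. ∎

### B.4 Clustering with Bounded Kink Density

Let $m=\lceil16K\rceil$. By Hoeffding's inequality and a union bound, there are $k+1$ vectors $v\in\{\pm1\}^m$ with pairwise $|v\cdot v'|\le m/2$. Take ReLU neurons with weights $(v/\sqrt m,1)/\sqrt2$ and the $2m$ inputs $(\pm e_i/2,1)/\sqrt2$.

The pre-activations are $\frac12\pm v_i/(4\sqrt m)\ge\frac14$, so the kink density is at most $4$. Any two neurons satisfy $\|z_v-z_{v'}\|\ge1/(4\sqrt m)$. Hence every clustering of size at most $k$ has error at least $cK^{-1/2}$, as stated in the table.
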